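# Variable Metric Proximal Methods for Convex Second-Order Cone Programming: a Nearly Optimal Superlinear Rate for a Fixed Number of Cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how fast a convex, possibly nonsmooth, function can be minimized over a product of $J$ second-order cones by exact unconstrained proximal steps with freely chosen centers and metrics. Only these steps are counted. Assuming a known Slater point and a nonempty bounded solution set, we give an algorithm with block diagonal metrics whose error after $k$ steps is eventually at most $\exp(-ck^2/(J^5\ln^2k))$, where $c>0$ is an absolute constant. No strict complementarity, nondegeneracy or error bound is required. Conversely, if the cones have dimension at least three, every method, even a randomized one with full matrices, has error at least $\exp(-Ck^2/J)$ for all large $k$ on some instance. For a fixed number of such cones, the worst-case number of steps needed for accuracy $\varepsilon$ is therefore of order $\sqrt{\ln(1/\varepsilon)}$, up to a factor $\ln\ln(1/\varepsilon)$. For a fixed number of two-dimensional cones, $O(\ln\ln(1/\varepsilon))$ steps suffice.

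**Keywords:** Proximal method, variable metric, second-order cone programming, superlinear convergence, oracle complexity.

## 1 Introduction

This paper concerns the convex second-order cone program

$$\text{(P)}\qquad f_*=\min\{f(x):x\in\mathcal K\},\qquad \mathcal K=\mathcal L_+^{m_1}\times\dots\times\mathcal L_+^{m_J},$$

where $\mathcal L^m_+=\{(x_1,\bar x)\in\mathbb R\times\mathbb R^{m-1}:\|\bar x\|\le x_1\}$, each $m_j\ge2$, and $f$ is closed, proper and convex. Affine data can be absorbed in $f$. Indeed, for injective $\mathbf A$, the problem $\min\{g(\xi):\mathbf B\xi=\mathbf d,\ \mathbf A\xi+\mathbf b\in\mathcal K\}$ is (P) with $f(\mathbf A\xi+\mathbf b)=g(\xi)$ when $\mathbf B\xi=\mathbf d$, and $f=+\infty$ elsewhere.

A *proximal step* with center $p$ and symmetric positive definite metric $M$ returns the pair

$$x=\operatorname*{argmin}_{x'}\Big\{f(x')+\tfrac12\langle M(x'-p),x'-p\rangle\Big\},\qquad s=M(p-x)\in\partial f(x).\tag{1.1}$$

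The cone does not appear in (1.1). It has to be enforced through the choice of $p$ and $M$.

Alvarez, López and Ramírez [2] proposed solving (P) by such steps, centered at the current iterate and with one diagonal block of $M$ for each cone. This replaces the nonquadratic proximal distances of Auslender and Teboulle [3] by quadratic ones. They proved convergence for quasi-nonincreasing metrics, with a rate governed by the sum of the stepsizes. Tran-Dinh, Kyrillidis and Cevher [15, 16] combined steps of the form (1.1) with path-following. For $\mathcal K$, their bound is $O(\sqrt J\ln(J/\varepsilon))$ steps for accuracy $\varepsilon$, which is a linear rate.

Superlinear rates have long been a goal of variable metric proximal methods [4, 5]. The known ones rest on regularity: a Lipschitz condition on the inverse operator [14], differentiability [5], strict complementarity [10], or second-order sufficiency [18].

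We ask what the best choice of centers and metrics can achieve without regularity. Suppose that a Slater point is known and that the solution set is nonempty and bounded. Put $L=\ln(J\Gamma/\varepsilon)$, where $\Gamma$ is the size parameter in assumption (A) below. We prove the following.

* Accuracy $\varepsilon$ is reached in $O\big(J^2\ln L\,(J\ln 2J+\sqrt{JL})\big)$ steps with block diagonal metrics, whatever the dimensions $m_j$ (Theorem 3.4). A single algorithm therefore converges superlinearly in value on all these problems (Corollary 3.5).
* If all $m_j\ge3$, every method needs $\Omega\big(\sqrt{J\ln(1/\varepsilon)}\big)$ steps in the worst case as $\varepsilon\to0$. This includes randomized methods with full matrices (Theorem 4.3).
* If all $m_j=2$, so that $\mathcal K$ is an orthant, $O(J^2\ln(JL))$ steps suffice (Theorem 5.1).

To our knowledge, no bound sublinear in $\ln(1/\varepsilon)$ was known in this generality. These are oracle complexity statements. Steps are exact, and intermediate points may be infeasible. The computations between steps do not involve $f$, but we do not claim that they are efficient.

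The square root comes from a trade-off. A primal-dual solution consists of $2J$ axial coordinates and one direction in each cone. If the axial coordinates are known to relative precision $\delta$, two steps improve the directions by a power of $\delta$. Locating the axial coordinates to that precision costs about $\ln(1/\delta)$ steps. The total $\ln(1/\delta)+L/\ln(1/\delta)$ is smallest when $\ln(1/\delta)=\sqrt L$.

Several ingredients come from elsewhere. Our step is a relative of stabilized SQP [18], and the search uses the center of gravity method (see [11]) and tropical medians [7]. Chen, Li and Yannakakis [6] used balanced points in a similar spirit to bound the query complexity of fixed points. The lower bound follows the nested constructions of Nemirovsky and Yudin [11]. Lower bounds for proximal oracles in a fixed norm and in high dimension appear in [1, 17].

Section 2 collects preliminaries. Section 3 presents the algorithm and its analysis, Section 4 the lower bound, and Section 5 the polyhedral case. Section 6 lists what remains open.

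**Notation.** The $j$-th block of a vector is $x_j=(x_{j1},\bar x_j)$, and $x_{j1}$ is its *axial coordinate*. Every block of $e$ is $(1,0,\dots,0)$. We put $n=2J$. Inequalities between vectors are componentwise, and $\|\cdot\|$ is the Euclidean norm. Constants in $O(\cdot)$ are absolute unless $J$ is declared fixed.

## 2 Algebraic and geometric preliminaries

The smallest spectral value of a block is $\lambda_{\min}(x_j)=x_{j1}-\|\bar x_j\|$. This function is concave, and it is nonnegative exactly on the cone. The cone is self-dual, and

$$\langle s_j,x_j\rangle\ge\lambda_{\min}(s_j)\,x_{j1}\qquad\text{whenever }x_j\in\mathcal L_+^{m_j}.\tag{2.1}$$

We use two classical facts.

**Proposition 2.1.** *Let $T'\subset T\subset\mathbb R^d$ be compact convex sets, with $T$ of positive volume.*

*(a) (Grünbaum [9]) If $T'$ does not contain the center of gravity of $T$, then $\operatorname{vol}T'\le(1-\exp(-1))\operatorname{vol}T$.*

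*(b) (Rado [12]) Let $\nu$ be a finite measure with a positive density on $T$. There is a point of $T$, depending only on $T$ and $\nu$, such that $\nu(T')\le\frac d{d+1}\nu(T)$ whenever $T'$ does not contain it. We call it a centerpoint.*

For a compact convex set $S\subset\mathbb R^d_{++}$ and $0<\delta\le\frac12$, define

$$S^\delta=\{\theta:\ (1-\delta)\theta\le\theta'\le(1+\delta)\theta\ \text{ for some }\theta'\in S\}.$$

This set is compact, and it is convex because the inequalities are linear in $(\theta,\theta')$. Moreover,

$$\prod_i\Big[\frac{\theta_i'}{1+\delta},\frac{\theta_i'}{1-\delta}\Big]\subset S^\delta\qquad\text{for every }\theta'\in S.\tag{2.2}$$

The next lemma is a bisection on orders of magnitude. For $S\subset\mathbb R^n_{++}$ let $\mathcal G(S)=\{(\lfloor\log_2\theta_i\rfloor)_{i\le n}:\theta\in S\}$.

**Lemma 2.2.** *Let $S\subset\mathbb R^n_{++}$ be nonempty, compact and convex. There is a box $\mathcal B=\prod_i[c_i/n,\,4c_i]$ that meets $S$ and has the following property: every convex $S'\subset S$ disjoint from $\mathcal B$ satisfies $|\mathcal G(S')|\le\frac n{n+1}|\mathcal G(S)|$.*

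*Proof.* Write $\mathcal G=\mathcal G(S)$. For $g\in\mathcal G$ and $y\in\mathbb R^n$ put $d_0=0$ and $d_i=g_i-y_i$ for $1\le i\le n$. As in [7], let $y$ minimize the coercive convex function

$$\sum_{g\in\mathcal G}\Big(\max_{0\le i\le n}d_i-\frac1{n+1}\sum_{i=0}^nd_i\Big).$$

Let $\mathcal G_i$ be the set of $g$ for which the maximum is attained at the index $i$. The directional derivative obtained by decreasing $y_i$ is nonnegative, so $|\mathcal G_i|\ge|\mathcal G|/(n+1)$ for $i\ge1$. The direction $(1,\dots,1)$ gives the same bound for $i=0$. Set $c_i=2^{y_i}$.

Suppose that $S'\subset S$ is convex and that $\mathcal G(S')$ meets every $\mathcal G_i$. Choose corresponding points $\theta^0,\dots,\theta^n\in S'$. Then $\theta^0\le2c$. For $i\ge1$ put $t_i=2^{-d_i}\le1$, with $d_i$ computed from $\theta^i$. Then $t_i\theta^i\le2c$ and $t_i\theta^i_i\ge c_i$. Hence

$$\sum_{i=1}^n\frac{t_i}n\theta^i+\Big(1-\sum_{i=1}^n\frac{t_i}n\Big)\theta^0\in S'\cap\mathcal B.$$

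In particular $S$ meets $\mathcal B$. If $S'$ is disjoint from $\mathcal B$, then $\mathcal G(S')$ misses some $\mathcal G_i$ entirely. □

## 3 Proximal algorithm with variable metric and localization

Our standing assumption is the following, for some $\Gamma\ge2$.

**(A)** $f(e)<+\infty$, and $f(x)\ge f(e)+\Gamma^{-1}\langle e,x\rangle-\Gamma$ for all $x\in\mathcal K$.

*Remark 3.1.* Suppose that a point of $\operatorname{dom}f\cap\operatorname{int}\mathcal K$ is known. A block diagonal automorphism of $\mathcal K$ maps it to $e$ [8], and this change of variables preserves block diagonal metrics. If the solution set is also nonempty and bounded, then $f$ grows at least linearly on $\mathcal K$, so (A) holds for all large $\Gamma$. If $e\in\partial f(e)$, then (A) holds with $\Gamma=\max\{J,2\}$.

Fix $\varepsilon\in(0,\frac12]$ and set

$$L=\ln\frac{J\Gamma}\varepsilon,\quad \tau=\frac\varepsilon{9\Gamma^2},\quad R=2\Gamma^2,\quad H=16n,\quad \delta=\frac{\exp(-\sqrt{L/n})}{(2080\,nH^6)^{2}}.$$

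### 3.1 Moving away from the vertices

Append two coordinates $y_j,y_j'$ to each $\bar x_j$. Let $\tilde{\mathcal K}=\prod_j\mathcal L_+^{m_j+2}$, and define

$$\tilde f(x,y,y')=f(x)+\tau\sum_jy_j'\quad\text{if all }y_j=\tau,\qquad \tilde f=+\infty\quad\text{otherwise}.$$

Let $\tilde f_*$ be the infimum of $\tilde f$ on $\tilde{\mathcal K}$. A block diagonal step for $\tilde f$ costs one block diagonal step for $f$, since we can fix $y$ and minimize over $y'$ explicitly. Call a pair $(x,s)$ *$\tau$-complementary* if $\langle x,s\rangle\le\tau$ and $\lambda_{\min}(x_j),\lambda_{\min}(s_j)\ge-\tau$ for all $j$.

**Lemma 3.1.** *Assume (A).*

*(i) There are $x^*,s^*\in\tilde{\mathcal K}$ with $s^*\in\partial\tilde f(x^*)$ and $\langle x^*,s^*\rangle=0$, all of whose axial coordinates lie in $[\tau,R]$.*

*(ii) From any $\tau$-complementary pair with $s\in\partial\tilde f(x)$ one obtains, without further steps, a point of $\operatorname{int}\mathcal K$ at which $f\le f_*+\varepsilon$.*

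*Proof.* (i) The point $\tilde e=(e,\tau\mathbf 1,0)$ is interior to $\tilde{\mathcal K}$, and $\tilde f(\tilde e)=f(e)$. On $\tilde{\mathcal K}$ we have $|y_j'|\le x_{j1}$, so (A) gives

$$\tilde f\ge f(e)+\frac1{2\Gamma}\sum_jx_{j1}-\Gamma.\tag{3.1}$$

Hence a minimizer $x^*$ exists, and $\sum_jx^*_{j1}\le2\Gamma^2$. The sum rule [13, Theorem 23.8] provides $s^*$. Each block of $x^*$ has the entry $y_j=\tau$, and each block of $s^*$ has the entry $\tau$ in position $y'_j$. So all axial coordinates are at least $\tau$. Finally, by (2.1) and (3.1),

$$(1-\tau)\sum_js^*_{j1}\le\langle s^*,\tilde e-x^*\rangle\le\tilde f(\tilde e)-\tilde f_*\le\Gamma.$$

(ii) By (2.1), $\tilde f(x)\le\tilde f_*+\langle s,x-x^*\rangle\le\tilde f_*+\tau(1+2\Gamma^2)$. The point $\hat x=(1-4\tau)x+4\tau\tilde e$ is interior to $\tilde{\mathcal K}$, and $\tilde f(\hat x)\le\tilde f_*+5\Gamma^2\tau$. By (3.1), $\sum_j\hat x_{j1}\le3\Gamma^2$. Deleting the appended coordinates thus gives a point of $\operatorname{int}\mathcal K$ with $f\le\tilde f_*+8\Gamma^2\tau$.

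If $x^\circ$ solves (P), then $((1-\tau)x^\circ+\tau e,\tau\mathbf1,0)\in\tilde{\mathcal K}$. Hence $\tilde f_*\le f_*+\tau\Gamma$, and the claim follows. □

Until Theorem 3.4, all vectors belong to the enlarged space and all steps are taken for $\tilde f$. By monotonicity of $\partial\tilde f$, each answer $(x,s)$ gives a linear inequality in an unknown pair $z'=(x',s')$,

$$\langle x,s'\rangle+\langle s,x'\rangle\le\langle x,s\rangle,\tag{3.2}$$

which holds at $z'=(x^*,s^*)$. We call it the *cut* of that step.

### 3.2 Choice of the metric

If $z'\in\tilde{\mathcal K}\times\tilde{\mathcal K}$ has positive axial coordinates, write

$$x'_j=A_j'(1,u_j'),\qquad s_j'=B_j'(1,-u_j''),\qquad\theta(z')=(A',B')\in\mathbb R^n_{++},$$

so that $\|u_j'\|,\|u_j''\|\le1$. For $\theta=(A,B)\in\mathbb R^n_{++}$ and a family $u=(u_j)$ of unit vectors, put $\Lambda_j=A_jB_j$ and

$$D_{\theta,u}(z')=\sum_j\Lambda_j(\sigma_j'+\sigma_j''),\qquad\sigma_j'=1-\langle u_j,u_j'\rangle,\quad\sigma_j''=1-\langle u_j,u_j''\rangle.$$

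This measures how far the directions of $z'$ are from $u$.

Given also $\rho>0$, let $\eta=\rho/\delta$. In each block, omitting the index $j$, consider the pairs

$$x=A\Big(1+\alpha+\frac\eta\Lambda(\alpha-\beta),\ (1+\alpha)u+v\Big),\qquad s=B\big(1+\beta,\ -(1+\beta)u-v\big).\tag{3.3}$$

Here the scalar $\beta$ and the vector $v$ are free, and $\alpha=\Lambda\langle u,v\rangle/\eta$.

**Lemma 3.2.** *The pairs (3.3) form the graph of a map $s=M(p-x)$, with $M$ symmetric, positive definite and block diagonal.*

*Proof.* In one block, $x$ and $s$ are affine in $(\beta,v)$. For two increments of these parameters, direct expansion gives

$$\langle dx,d's\rangle=-\eta\,d\alpha\,d'\alpha-\eta\,d\beta\,d'\beta-\Lambda\langle dv,d'v\rangle.$$

This form is symmetric and negative definite. So $(\beta,v)\mapsto x$ is injective, and hence bijective by dimension. It follows that $x\mapsto s$ is affine with a symmetric negative definite linear part. □

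Denote by $\operatorname{Prox}(\theta,u,\rho)$ the step with this center and metric. Its answer has the form (3.3), which determines $\alpha_j,\beta_j,v_j$. Let $u_j^+$ be a unit vector with $u_j+v_j=\|u_j+v_j\|u_j^+$.

**Proposition 3.3.** *Let $(x,s)$ be the answer to $\operatorname{Prox}(\theta,u,\rho)$. Suppose that $z'\in\tilde{\mathcal K}\times\tilde{\mathcal K}$ satisfies its cut, together with*

$$(1-\delta)\theta\le\theta(z')\le(1+\delta)\theta,\qquad D_{\theta,u}(z')\le\rho.$$

*Then the following hold.*

*(i) $D_{\theta,u^+}(z')\le32n\delta\rho$.*

*(ii) Every $z\in\tilde{\mathcal K}\times\tilde{\mathcal K}$ that satisfies the cut and $\theta/H\le\theta(z)\le H\theta$ has $D_{\theta,u}(z)\le65H^4\rho$.*

*(iii) $\langle x,s\rangle\le3n\rho$, and $\lambda_{\min}(x_j),\lambda_{\min}(s_j)\ge-5n\rho/\min_i\theta_i$ for all $j$.*

*Proof.* In each block put $a=A'/A$, $b=B'/B$, $w'=u'-u$ and $w''=u''-u$. From (3.3) we obtain, blockwise,

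$$\begin{aligned}\langle x,s'\rangle&=\Lambda b\,[(1+\alpha)\sigma''-\langle v,w''\rangle]-\eta b\beta,\\ \langle s,x'\rangle&=\Lambda a\,[(1+\beta)\sigma'-\langle v,w'\rangle]-\eta a\alpha,\\ \langle x,s\rangle&=-\eta\alpha(1+\alpha)-\eta\beta(1+\beta)-\Lambda\|v\|^2.\end{aligned}\tag{3.4}$$

With sums taken over the blocks, the cut therefore reads

$$\begin{aligned}&\eta\sum\big[\alpha(1+\alpha-a)+\beta(1+\beta-b)\big]\\&\quad+\sum\Lambda\big[a(1+\beta)\sigma'+b(1+\alpha)\sigma''-\langle v,aw'+bw''\rangle+\|v\|^2\big]\le0.\end{aligned}\tag{3.5}$$

Put $\kappa'=(1-\|u'\|^2)/2\ge0$, so that $\sigma'=\kappa'+\|w'\|^2/2$. Define $\kappa''$ in the same way. Let $\Delta$ be the Euclidean norm of $(\alpha,\beta)\in\mathbb R^n$, and let

$$V=\sum\Lambda\|v\|^2,\qquad W=\sum\Lambda\Big(\kappa'+\kappa''+\tfrac12\|w'-v\|^2+\tfrac12\|w''-v\|^2\Big).$$

Since $\|v\|^2\le\|w'-v\|^2+\|w''-v\|^2+\|w'\|^2+\|w''\|^2$, we have $V\le2W+2\rho$.

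The first line of (3.5) is at least $\eta\Delta^2-\eta\delta\sqrt n\,\Delta$. In the second line, the terms containing $\alpha$ or $\beta$ total at least $-(1+\delta)\Delta\rho\ge-\sqrt n\,\Delta\rho$. The other terms equal

$$\sum\Lambda\Big[a\big(\kappa'+\tfrac12\|w'-v\|^2\big)+b\big(\kappa''+\tfrac12\|w''-v\|^2\big)+\big(1-\tfrac{a+b}2\big)\|v\|^2\Big],$$

which is at least $(1-\delta)W-\delta V\ge W/2-2\delta\rho$. As $\eta=\rho/\delta$, we conclude that

$$\delta\rho\big[(\Delta/\delta-\sqrt n)^2-n-2\big]+W/2\le0.$$

Using $n\ge2$ and $\delta\le1/(6n)$, we get

$$W\le4n\delta\rho,\qquad\Delta\le3\sqrt n\,\delta\le\tfrac12,\qquad V\le4\rho.\tag{3.6}$$

(i) In each block,

$$\|u'-u^+\|\le\|w'-v\|+\big|\|u+v\|-1\big|\le2\|w'-v\|+(1-\|u'\|).$$

Since $(1-\|u'\|)^2\le2\kappa'$, it follows that

$$1-\langle u^+,u'\rangle=\kappa'+\tfrac12\|u'-u^+\|^2\le3\kappa'+4\|w'-v\|^2.$$

The same estimate holds for $u''$. Thus $D_{\theta,u^+}(z')\le8W\le32n\delta\rho$.

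(ii) The bounds on $\Delta$ and $V$ in (3.6) concern only the answer $(x,s)$. We may therefore use them in (3.5) written for $z$. Put $D=D_{\theta,u}(z)$. For $z$ we have $a,b\in[1/H,H]$, $\|w'\|^2\le2\sigma'$ and $\|w''\|^2\le2\sigma''$. The Cauchy–Schwarz inequality gives

$$\frac D{2H}\le\eta\Delta H\sqrt n+2H\sqrt{VD}\le3nH\rho+4H\sqrt{\rho D}.$$

Hence $D\le6nH^2\rho+D/2+32H^4\rho$, and so $D\le65H^4\rho$.

(iii) By (3.4), $\langle x,s\rangle\le\eta\sqrt n\,\Delta\le3n\rho$. For $t\ge\frac12$ we have

$$\|tu+v\|\le\frac{t^2+\|tu+v\|^2}{2t}\le t+\langle u,v\rangle+\|v\|^2.$$

Taking $t=1+\alpha$ and $t=1+\beta$ in (3.3) yields, in each block,

$$\lambda_{\min}(x)\ge-\frac{\eta\beta+\Lambda\|v\|^2}B,\qquad\lambda_{\min}(s)\ge-\frac{\eta\alpha+\Lambda\|v\|^2}A.$$

Both numerators are at most $(3\sqrt n+4)\rho\le5n\rho$. □

### 3.3 Algorithm PAVM-Loc

At any moment, $Z$ denotes the set of $z\in\tilde{\mathcal K}\times\tilde{\mathcal K}$ with $\theta(z)\in[\tau,R]^n$ that satisfy all cuts obtained so far, and $S=\theta(Z)$. The map $\theta$ is linear, so both sets are compact and convex. By Lemma 3.1(i), they are never empty. The algorithm stops as soon as an answer is $\tau$-complementary, and it then returns the point given by Lemma 3.1(ii).

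**Step 0 (new phase).** Choose a box $\mathcal B$ for $S$ as in Lemma 2.2. Take any unit vectors $u_j$ and set $\rho=8nR^2$. During this phase, $T$ denotes the current set $(S\cap\mathcal B)^\delta$.

**Step 1 (round).** Let $\hat\theta$ be the center of gravity of $T$. Perform $\operatorname{Prox}(\hat\theta,u,\rho)$ and compute $u^+$ from its answer. Then perform $\operatorname{Prox}(\hat\theta,u^+,32n\delta\rho)$. Update $Z$, $S$ and $T$ with both cuts.

**Step 2.** If $\hat\theta$ still belongs to $T$, replace $(u,\rho)$ by $(u^+,\sqrt\delta\,\rho)$.

**Step 3.** If $T$ is empty, go to Step 0. Otherwise go to Step 1.

Call a round *contracting* if the replacement in Step 2 takes place, and *cutting* otherwise.

### 3.4 Complexity and rate of convergence

**Theorem 3.4.** *Assume (A) with $\Gamma$ known, and let $0<\varepsilon\le\frac12$. Algorithm PAVM-Loc returns $\hat x\in\operatorname{int}\mathcal K$ with $f(\hat x)-f_*\le\varepsilon$ after*

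$$O\Big(J^2\ln L\,\big(J\ln 2J+\sqrt{JL}\big)\Big),\qquad L=\ln(J\Gamma/\varepsilon),$$

*exact proximal steps with block diagonal metrics.*

*Proof.* *Number of phases.* Initially $|\mathcal G(S)|\le(2+\log_2(R/\tau))^n$, and $|\mathcal G(S)|\ge1$ at all times. By Lemma 2.2, each completed phase multiplies this number by at most $n/(n+1)$. There are thus $O(n^2\ln L)$ phases.

*Cutting rounds in a phase.* We have $T\subset\prod_i[c_i/(2n),8c_i]$. While $T$ is nonempty, (2.2) shows that it contains a box with sides at least $2\delta c_i/n$. By Proposition 2.1(a), the number of cutting rounds is at most

$$1+3n\ln(4n/\delta)=O\big(n\ln n+\sqrt{nL}\big).$$

*Contracting rounds in a phase.* We claim that, at the start of every round,

$$D_{\theta,u}(z)\le\rho\quad\text{for all }\theta\in T\text{ and all }z\in Z\text{ with }\theta(z)\in\mathcal B.\tag{3.7}$$

This holds after Step 0, because $T\subset[\tau/2,2R]^n$. Cutting rounds preserve it, because they only shrink $Z$ and $T$.

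In a contracting round, the updated set $Z$ contains some $z'$ with $\theta(z')\in\mathcal B$ and $(1-\delta)\hat\theta\le\theta(z')\le(1+\delta)\hat\theta$. By (3.7), Proposition 3.3(i) applies to the first step and gives $D_{\hat\theta,u^+}(z')\le32n\delta\rho$. Hence $z'$ also satisfies the hypotheses of Proposition 3.3 for the second step.

The set $T$ contains $S\cap\mathcal B$, and corresponding coordinates of any two of its points differ by a factor of at most $H$. So part (ii) gives, for all $\theta$ and $z$ as in (3.7),

$$D_{\theta,u^+}(z)\le H^2D_{\hat\theta,u^+}(z)\le2080\,nH^6\delta\rho\le\sqrt\delta\,\rho.$$

This proves the claim.

If a contracting round begins with $\rho\le\tau^2/(10n)$, part (iii) shows that its answers are $\tau$-complementary, and the algorithm stops. The number of contracting rounds in a phase is therefore at most

$$2+\frac{2\ln(80n^2R^2/\tau^2)}{\ln(1/\delta)}=O\big(\sqrt{nL}\big).$$

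Each round uses two steps. So the algorithm stops within the stated bound, and Lemma 3.1(ii) completes the proof. □

**Corollary 3.5.** *There are an absolute constant $c>0$ and a deterministic method, using exact steps with block diagonal metrics, with the following property. Suppose that it is given a Slater point of (P) and that the solution set is nonempty and bounded. Then its output $\hat x^k\in\operatorname{int}\mathcal K$ after $k$ steps satisfies*

$$f(\hat x^k)-f_*\le\exp\Big(-\frac{c\,k^2}{J^5\ln^2k}\Big)\qquad\text{for all sufficiently large }k.$$

*Proof.* Normalize as in Remark 3.1. For $i=1,2,\dots$, run PAVM-Loc with $\Gamma=1/\varepsilon=\exp(4^i)$. Abandon a run if $Z$ becomes empty or the bound of Theorem 3.4 is exceeded. Output the last point returned, or $e$ if there is none.

For large $i$, assumption (A) holds and run $i$ has error at most $\exp(-4^i)$. Also for large $i$, the first $i+1$ runs use $O(J^{5/2}i2^i)$ steps. If run $i$ is the last one completed within $k$ steps, then either $2^i\ge k$ or $2^i\ge c'k/(J^{5/2}\ln k)$, with $c'>0$ absolute. The bound follows in both cases. □

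## 4 A lower bound for arbitrary metrics

In this section, a *method* chooses each center and each positive definite metric from the previous answers, including the values of $f$ there. Its metrics need not be block diagonal, and it may depend measurably on a random seed. After $k$ steps it outputs $\hat x^k\in\mathcal K$.

We assume that all $m_j\ge3$. If only $J'\ge1$ cones have dimension at least three, fixing the other blocks at those of $e$ gives the same result with $J'$ in place of $J$.

### 4.1 The instances

Our function is $+\infty$ outside the affine subspace

$$x_j=(t_j+\tfrac12,\ t_j-\tfrac12,\ y_j,\ 0,\dots,0),\qquad j=1,\dots,J,$$

and equals a convex function $F(y,t)$ on it. Feasibility means $t_j\ge y_j^2/2$ for all $j$. The point $e$ corresponds to $y_j=0$, $t_j=\frac12$.

We build $F$ in levels $\ell=0,1,\dots$. Level $\ell$ consists of a vector $c^\ell\in\mathbb R^J$ and intervals $I_i^\ell=[\mu_i^\ell-w_i^\ell,\ \mu_i^\ell+w_i^\ell]$. Start with $c^0=0$ and $I_i^0=[\frac12,1]$. Put

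$$\omega_\ell=\frac{\min_iw_i^\ell}{2J},\qquad\varrho_\ell=10^{-4}\omega_\ell,\qquad r_\ell=\varrho_0\varrho_1\cdots\varrho_\ell.$$

To pass from level $\ell-1$ to level $\ell$, take the index $j\equiv\ell\pmod J$ and an *option* $(a,b)\in\{0,1,2,3\}^2$. Set

$$c_j^\ell=c_j^{\ell-1}+\frac{a\,r_{\ell-1}}{12},\qquad\mu_j^\ell=\mu_j^{\ell-1}+\frac{2b-3}8\,w_j^{\ell-1},\qquad w_j^\ell=\frac{w_j^{\ell-1}}{16}.$$

For $i\ne j$, keep $c_i$ and $\mu_i$, and multiply $w_i$ by $1-1/(2J)$.

Each $I_i^\ell$ lies inside $I_i^{\ell-1}$, at distance at least $\omega_{\ell-1}$ from its endpoints. The four candidates for $I_j^\ell$ are separated by gaps of at least $w_j^{\ell-1}/8\ge4\omega_\ell$. The numbers $\omega_\ell$ and $r_\ell$ do not depend on the options. Since $\omega_\ell\ge32^{-\ell/J}/(128J)$,

$$\ln(1/r_\ell)=O\big(\ell^2/J+\ell\ln2J\big)\qquad(\ell\ge1).\tag{4.1}$$

The affine function $h_i^\ell=t_i-c_i^\ell y_i+(c_i^\ell)^2/2$ is nonnegative on the feasible set. Define

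$$G_\ell=\sum_i\Big(\max_{\lambda\in I_i^\ell}\lambda h_i^\ell+r_\ell|y_i-c_i^\ell|\Big)-r_\ell^2,\qquad F_\ell=\max_{l\le\ell}G_l,\qquad F=\sup_{\ell}G_\ell,$$

$$E_\ell=\sum_i\Big(\omega_\ell|h_i^\ell|+\tfrac12r_\ell|y_i-c_i^\ell|\Big),\qquad N_\ell=\{E_\ell\le2r_\ell^2\}.$$

The vectors $c^\ell$ are bounded, so $F$ is finite and convex.

When studying level $\ell\ge1$, we write $r=r_{\ell-1}$ and $\varrho=\varrho_\ell$, and we use the affine coordinates

$$Y_i=(y_i-c_i^{\ell-1})/r,\qquad X_i=h_i^{\ell-1}/r^2.$$

These depend only on the earlier levels. Let $V_a$ be the point with $Y_j=a/12$, $X_j=a^2/288$ and all other coordinates zero.

**Lemma 4.1.** *For every choice of options, the following hold.*

*(i) In the coordinates $(Y,X)$, every $P\in N_\ell$ satisfies $\|P-V_a\|_1\le6\varrho$.*

*(ii) $G_\ell<G_{\ell-1}$ outside $N_{\ell-1}$, and $G_\ell>G_{\ell-1}$ on $N_\ell$. In particular $N_\ell\subset N_{\ell-1}$.*

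*(iii) $e\in\partial f(e)$, and $f-f_*\ge r_\ell^2$ at every feasible point outside $N_\ell$.*

*Proof.* Let $d=ar/12\le r/4$. Then $h_i^\ell=h_i^{\ell-1}$ for $i\ne j$, and

$$h_j^{\ell-1}-h_j^\ell=d(y_j-c_j^{\ell-1})-d^2/2=d(y_j-c_j^\ell)+d^2/2.\tag{4.2}$$

(i) On $N_\ell$ we have $\sum_i|y_i-c_i^\ell|\le4\varrho r$ and $\sum_i|h_i^\ell|\le2r_\ell^2/\omega_\ell\le\varrho r^2$. By (4.2), the distance to $V_a$ is at most $4\varrho+\varrho+\varrho$.

(ii) The map $h\mapsto\max_{\lambda\in I_i^\ell}\lambda h$ is $1$-Lipschitz. It lies below the corresponding map of level $\ell-1$ by at least $\omega_{\ell-1}|h|$. Using (4.2) and $d,r_\ell\le r/4$, we get

$$G_{\ell-1}-G_\ell\ge E_{\ell-1}-r^2-d^2/2-r_\ell d>E_{\ell-1}-2r^2.$$

This proves the first assertion.

In the coordinates $(Y,X)$, the function $G_{\ell-1}/r^2$ is $1$-Lipschitz for $\|\cdot\|_1$. Its value at $V_a$ is at most $\frac1{32}+\frac14-1$. By (i), it is less than $-\frac12$ on $N_\ell$. On the same set, $G_\ell/r^2\ge-\varrho-\varrho^2>-\frac12$.

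(iii) Since $E_0(e)=\frac1{16}$, we have $e\notin N_0$. By (ii), $F(e)=G_0(e)=J/2-r_0^2$. Therefore

$$F\ge G_0\ge\sum_it_i-r_0^2=F(e)+\langle e,x-e\rangle,$$

which means that $e\in\partial f(e)$.

The compact sets $N_\ell$ are nested, and each contains the feasible point $y_i=c_i^\ell$, $t_i=(c_i^\ell)^2/2$. So some feasible point lies in all of them. At that point $G_\ell$ increases with $\ell$, and $G_\ell\le2r_\ell^2/\omega_\ell+4r_\ell^2\to0$. Hence $f_*\le0$. At a feasible point outside $N_\ell$, we have $F\ge G_\ell\ge E_\ell-r_\ell^2>r_\ell^2$. □

### 4.2 What one step can reveal

On the affine subspace, a step minimizes $F+q$ for a strictly convex quadratic $q$. Fix the levels below $\ell$. Say that $q$ *hits* an option at level $\ell$ if, with that option, some $P\in N_\ell$ satisfies $-\nabla q(P)\in\partial G_\ell(P)$.

**Lemma 4.2.** *(i) A quadratic hits at most $8$ of the $16$ options.*

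*(ii) If it does not hit the option chosen at level $\ell$, then $F+q$ and $F_\ell+q$ have the same minimizer, and $F=F_\ell$ there.*

*Proof.* (i) Use the coordinates $(Y,X)$ and divide all functions by $r^2$. Let $Q$ be the Hessian of $q$. By (4.2), every subgradient of $G_\ell$ has entries of absolute value at most $1$, and its $X_j$-entry belongs to $I_j^\ell$.

Suppose that at least $9$ options are hit. Then three distinct values $a_1,a_2,a_3$ occur among them, with witnesses $P_1,P_2,P_3$. Also, two options with the same $a$ and different $b$ are hit, with witnesses $P,P'$.

Let $\pi_i=\prod_{i'\ne i}(a_i-a_{i'})^{-1}$ be the weights of the second divided difference. They satisfy

$$\sum\pi_i=\sum\pi_ia_i=0,\qquad\sum\pi_ia_i^2=1,\qquad\sum|\pi_i|\le2.$$

Put $\xi=\sum\pi_iP_i$ and $\xi'=P-P'$. By Lemma 4.1(i), $\|\xi'\|_1\le12\varrho$, and $\xi$ is within $\|\cdot\|_1$-distance $12\varrho$ of $\frac1{288}$ times the $X_j$ unit vector.

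The vectors $Q\xi=\sum\pi_i\nabla q(P_i)$ and $Q\xi'=\nabla q(P)-\nabla q(P')$ have entries of absolute value at most $2$. The $X_j$-entry of $Q\xi'$ has absolute value at least $4\omega_\ell$, because the candidate intervals are separated. Since $Q$ is symmetric,

$$\frac{4\omega_\ell}{288}-24\varrho\le|\langle\xi,Q\xi'\rangle|=|\langle\xi',Q\xi\rangle|\le24\varrho.$$

Thus $\omega_\ell\le3456\varrho$, which contradicts $\varrho=10^{-4}\omega_\ell$.

(ii) Let $P$ minimize $F_\ell+q$. If $P\in N_\ell$, Lemma 4.1(ii) shows that $F_\ell=G_\ell$ near $P$, so the option is hit. Therefore $P\notin N_\ell$, and the same lemma gives $F(P)=F_\ell(P)$. Since $F\ge F_\ell$, the point $P$ also minimizes $F+q$. □

**Theorem 4.3.** *Let all $m_j\ge3$, and draw the options independently and uniformly. The resulting $f$ satisfies (A) with $\Gamma=\max\{J,2\}$. There is an absolute constant $C$ such that, for every method and every $k\ge1$,*

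$$f(\hat x^k)-f_*\ge\exp\big(-C(k^2/J+k\ln2J)\big)\tag{4.3}$$

*with probability at least $1-\exp(-2k-2)$. Consequently:*

*(i) If a method reaches accuracy $\varepsilon\le\frac12$ in $k\ge1$ steps with probability at least $\frac12$ on each of these instances, then*

$$k=\Omega\Big(\min\Big\{\sqrt{J\ln(1/\varepsilon)},\ \frac{\ln(1/\varepsilon)}{\ln2J}\Big\}\Big).$$

*(ii) For every method there is a single instance on which, almost surely, $f(\hat x^k)-f_*\ge\exp(-2Ck^2/J)$ for all large $k$.*

*Proof.* Assumption (A) follows from Lemma 4.1(iii) and Remark 3.1.

Fix the seed and reveal the levels one at a time. We keep track of a *pending* step, which is initially the first step of the method. Call level $\ell$ a *miss* if the pending step does not hit the option drawn there. After a miss, Lemma 4.2(ii) shows that the answer to this step is determined by the levels up to $\ell$. The same is then true of the next step, which becomes pending. So the pending step is always determined by the levels already revealed. By Lemma 4.2(i), each level is a miss with conditional probability at least $\frac12$.

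After $k$ misses, the output $\hat x^k$ is determined. From then on, call level $\ell$ a miss if $\hat x^k\notin N_\ell$. By Lemma 4.1(i), the sets $N_\ell$ for different values of $a$ are disjoint. So this event also has conditional probability at least $\frac12$.

The number of misses among the first $m=8(k+1)$ levels therefore dominates a binomial variable with parameters $m$ and $\frac12$. By Hoeffding's inequality, it exceeds $k$ with probability at least $1-\exp(-2k-2)$. In that case $\hat x^k\notin N_m$. Lemma 4.1(iii) and (4.1) then give (4.3).

Assertion (i) follows by averaging over the instances. Assertion (ii) follows from the Borel–Cantelli lemma and Fubini's theorem. □

## 5 The polyhedral case

The proof of Lemma 4.2 uses the curvature of the boundary of the cone. Without curvature, much faster convergence is possible.

**Theorem 5.1.** *Assume (A) with $\Gamma$ known, let all $m_j=2$, and let $0<\varepsilon\le\frac12$. A deterministic method finds $x\in\operatorname{int}\mathcal K$ with $f(x)-f_*\le\varepsilon$ in $O(J^2\ln(JL))$ exact proximal steps with block diagonal metrics, where $L=\ln(J\Gamma/\varepsilon)$.*

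*Proof.* Rotate each block so that $\mathcal K=\mathbb R^n_+$ and $e=\mathbf 1/\sqrt2$. In this proof, $\mu=\varepsilon/(2n)$, $R=3\Gamma^2$ and $\delta=1/(24n)$.

By (A), the function $f(x)-\mu\sum_i\ln x_i$ has a minimizer $x^\mu$, and $s^\mu=(\mu/x_i^\mu)_i$ belongs to $\partial f(x^\mu)$. The subgradient inequality at $e$, together with (A), gives

$$\Gamma^{-1}\langle e,x^\mu\rangle+\langle e,s^\mu\rangle\le\Gamma+1.$$

Hence $(x^\mu,s^\mu)\in[\mu/R,R]^{2n}$.

Let $Z$ be the set of pairs $(x',s')$ in this cube that satisfy $x_i's_i'\ge\mu$ for all $i$, and

$$\langle x,s'\rangle+\langle s,x'\rangle\le\langle x,s\rangle+n\mu\tag{5.1}$$

for every answer $(x,s)$ obtained so far. This set is compact and convex, and by monotonicity it contains $(x^\mu,s^\mu)$. Let $\nu$ be the measure $\prod_id\theta_i/\theta_i$ on $\mathbb R^{2n}_{++}$. By (2.2) and the bounds on the cube,

$$(2\delta)^{2n}\le\nu(Z^\delta)\le\big(1+\ln(R^2/\mu)\big)^{2n}.$$

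At each iteration, take a centerpoint $(\hat x,\hat s)$ of $Z^\delta$ for $\nu$. Perform the step with center $2\hat x$ and metric $\operatorname{diag}(\hat s_i/\hat x_i)$, and update $Z$. By Proposition 2.1(b), within $O(n^2\ln(nL))$ iterations there is one after which the centerpoint still belongs to $Z^\delta$.

Consider that iteration. Its answer has the form $x_i=\hat x_i(1+d_i)$, $s_i=\hat s_i(1-d_i)$. Some point of the updated set $Z$ has coordinates $a_i\hat x_i$ and $b_i\hat s_i$, with $|a_i-1|,|b_i-1|\le\delta$. In particular $\Lambda_i:=\hat x_i\hat s_i\ge(1-2\delta)\mu$. From (5.1),

$$n\mu\ge\sum_i\Lambda_i\big(a_i+b_i-1+d_i(b_i-a_i)+d_i^2\big)\ge\sum_i\Lambda_i\big(1-3\delta+\tfrac12d_i^2\big).$$

It follows that $\sum_i\Lambda_i\le2n\mu$ and $\|d\|^2\le12n\delta=\frac12$. Thus $x>0$ and $s>0$, and

$$f(x)-f_*\le\langle x,s\rangle\le\sum_i\Lambda_i\le\varepsilon.\qquad\square$$

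## 6 Concluding remarks

Fix $J$ and $\Gamma\ge\max\{J,2\}$, and suppose that at least one cone has dimension three or more. By Theorems 3.4 and 4.3, the worst-case number of exact proximal steps under (A) lies between constant multiples of

$$\sqrt{\ln(1/\varepsilon)}\qquad\text{and}\qquad\sqrt{\ln(1/\varepsilon)}\ \ln\ln(1/\varepsilon)$$

as $\varepsilon\to0$. The linear rate of proximal path-following is therefore not optimal. On the other hand, no choice of metrics gives quadratic convergence on all instances, even for a single three-dimensional cone.

We have not removed the factor $\ln\ln(1/\varepsilon)$. The dependence on $J$ also remains open, between $J^{1/2}$ and $J^{5/2}$. Both gaps come from the number of phases. Because of the power of $J$, our upper bound improves on path-following only when $\ln(1/\varepsilon)$ exceeds roughly $J^4$. Finally, the construction in Lemma 2.2 enumerates a set whose size can be exponential in $J$. We do not know whether the same rate is attainable with polynomial work between steps.

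## References

[1] D. Adil, B. Bullins, A. Jambulapati and A. Sidford, *Convex optimization with p-norm oracles*, arXiv:2410.24158, 2024.

[2] F. Alvarez, J. López and H. Ramírez C., *Interior proximal algorithm with variable metric for second-order cone programming: applications to structural optimization and support vector machines*, Optim. Methods Softw., vol. 25 (2010), pp. 859–881.

[3] A. Auslender and M. Teboulle, *Interior gradient and proximal methods for convex and conic optimization*, SIAM J. Optim., vol. 16 (2006), pp. 697–725.

[4] J.F. Bonnans, J.Ch. Gilbert, C. Lemaréchal and C.A. Sagastizábal, *A family of variable metric proximal methods*, Math. Program., vol. 68 (1995), pp. 15–47.

[5] J.V. Burke and M. Qian, *On the superlinear convergence of the variable metric proximal point algorithm using Broyden and BFGS matrix secant updating*, Math. Program., vol. 88 (2000), pp. 157–181.

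[6] X. Chen, Y. Li and M. Yannakakis, *Computing a fixed point of contraction maps in polynomial queries*, Proc. 56th ACM Symposium on Theory of Computing, 2024.

[7] A. Comăneci and M. Joswig, *Tropical medians by transportation*, Math. Program., vol. 205 (2024).

[8] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Oxford University Press, 1994.

[9] B. Grünbaum, *Partitions of mass-distributions and of convex bodies by hyperplanes*, Pacific J. Math., vol. 10 (1960), pp. 1257–1261.

[10] Z.-Q. Luo, J.F. Sturm and S. Zhang, *Superlinear convergence of a symmetric primal-dual path following algorithm for semidefinite programming*, SIAM J. Optim., vol. 8 (1998), pp. 59–81.

[11] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[12] R. Rado, *A theorem on general measure*, J. London Math. Soc., vol. 21 (1946), pp. 291–300.

[13] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

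[14] R.T. Rockafellar, *Monotone operators and the proximal point algorithm*, SIAM J. Control Optim., vol. 14 (1976), pp. 877–898.

[15] Q. Tran-Dinh, A. Kyrillidis and V. Cevher, *An inexact proximal path-following algorithm for constrained convex minimization*, SIAM J. Optim., vol. 24 (2014); arXiv:1311.1756.

[16] Q. Tran-Dinh, A. Kyrillidis and V. Cevher, *A single-phase, proximal path-following framework*, Math. Oper. Res., vol. 43 (2018); arXiv:1603.01681.

[17] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, arXiv:1605.08003, 2016.

[18] S.J. Wright, *Superlinear convergence of a stabilized SQP method to a degenerate solution*, Comput. Optim. Appl., vol. 11 (1998), pp. 253–275.
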